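# The Price of Learning Uncertainty Sets in Episodic Robust MDPs with Changing Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite episodic robust Markov decision processes in which each uncertainty set is an unknown member of a given class, and a new reward function is announced before every episode. For every class whose transition probabilities are at least $\nu>0$ on a common support, we show that the minimax regret over $m$ episodes is determined by the Hausdorff metric entropy of the class. The bounds match up to an additive $\sqrt m$ and factors polynomial in the problem size, $1/\nu$ and $\log m$. For arbitrary sets on a fixed number $S\ge3$ of states, the rate is $m^{S/(S+2)}$ up to logarithms. For polytopes with few vertices the regret is $\tilde O(\sqrt m)$, but no polynomial-time algorithm attains this unless DNF formulas can be learned efficiently. Finally, we let the benchmark widen each set by $\kappa$ times its own width. For $\kappa=8\sqrt S$, a polynomial-time algorithm has $\tilde O(\sqrt m)$ regret, with polynomial factors, for arbitrary sets. For $\kappa=o(\sqrt{S/\log S})$, every algorithm needs superpolynomially many episodes.

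## 1 Introduction

In a robust Markov decision process (MDP), an adversary picks each transition distribution from an uncertainty set, and the decision maker maximizes the worst-case return [Nilim and El Ghaoui, 2005, Iyengar, 2005]. The difficulty in using this model is that someone has to choose the sets. Large sets waste reward and small sets give no protection.

[Lim et al., 2013] asked whether the right amount of protection can be learned online. They obtained square-root regret when each state-action pair is either stochastic or adversarial within a known set. They closed with the problem of learning the sets themselves, and announced a positive result for nested classes.

Later work obtained square-root regret for arbitrary unknown sets when the reward function is fixed [Appel and Kosoy, 2025, Liu et al., 2026b]. This does not require learning the sets, because a fixed reward makes only one supporting halfspace of each set relevant at each stage. An uncertainty set, however, is a model of the environment, and it should remain useful when prices, goals or other observed conditions change. We therefore allow a new reward function in each episode. For ordinary MDPs this leaves the square-root rate intact [Wu et al., 2021]. For robust MDPs we prove three results.

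- **Which classes can be learned, and how fast (Theorem 1).** Let $H(\varepsilon)$ be the Hausdorff entropy of the class, and let $\varepsilon_m$ solve $H(\varepsilon)\approx m\varepsilon^2$. The minimax regret is $m\varepsilon_m$, up to polynomial factors and an additive $\sqrt m$. The lower bound holds for *every* class whose probabilities are bounded below on a common support. Without that condition, we still characterize the classes that can be learned in polynomially many episodes.
- **Exact protection is computationally hard (Theorem 2).** If DNF formulas are hard to learn, this is so even with two stages, two actions and one adversarial pair with polynomially many hidden moves.
- **The margin that removes both obstacles (Theorem 3).** Against sets widened by $8\sqrt S$ times their width, arbitrary sets can be learned in polynomial time with square-root regret. Up to a factor of order $\sqrt{\log S}$, no smaller margin allows polynomially many episodes.

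Section 2 gives the model and discusses earlier work. Section 3 presents the first algorithm and the main result, which is proved in Section 4. Section 5 treats polynomial-time learning, and Section 6 concludes.

## 2 Problem setting

There are $S\ge2$ states, $A\ge2$ actions, and $m$ episodes of length $T\ge2$. All four numbers are known. Let $\mathcal P\subset\mathbb R^S$ be the probability simplex, $e_s$ its vertices and $\bar p$ its center. The norm $|\cdot|$ and all distances are Euclidean.

The learner is given a class $\mathcal C$ of nonempty compact convex subsets of $\mathcal P$. Each pair $(s,a)$ has an unknown uncertainty set $U(s,a)\in\mathcal C$. Convexity is no restriction, since the adversary may randomize. A singleton describes a purely stochastic pair.

Before each episode, the adversary announces a *task*: a start state $s_0$ and rewards $r_t(s,a)\in[0,1]$ for $t=0,\dots,T-1$. At stage $t$ the learner picks $a_t$, the adversary picks $p\in U(s_t,a_t)$, and the learner observes only $s_{t+1}\sim p$. The adversary's choices may depend on the whole history. The minimax value of the task is given by $V^*_T=0$ and
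$$V^*_t(s)=\max_a\Big\{r_t(s,a)+\min_{p\in U(s,a)}p\cdot V^*_{t+1}\Big\}.$$
The regret of an episode is $V_0^*(s_0)-\sum_t r_t(s_t,a_t)$, and $\Delta(m)$ is the sum over episodes. The *minimax regret* $R(m)$ is the infimum over algorithms of the supremum of $\mathbb E\Delta(m)$ over sets in $\mathcal C$ and adversaries.

Three features of the problem shape our results.

1. The adversary's moves are hidden and need not be stationary.
2. Different tasks probe different parts of the boundary of a set.
3. The regret of an episode can be negative, because the adversary need not play its worst move.

The first feature is shared with Markov games against an unobserved opponent. For a fixed reward, [Tian et al., 2021] gave an efficient algorithm with $\tilde O(m^{2/3})$ regret, and [Liu et al., 2026a] strengthened the benchmark. [Appel and Kosoy, 2025] reached $\tilde O(\sqrt m)$ in robust MDPs, and [Liu et al., 2026b] did so for simultaneous moves. Computational questions for robust bandits are studied by [Kosoy and Pathak, 2026].

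The second feature makes the size of $\mathcal C$ matter. The closest work is again [Appel and Kosoy, 2025], who extend the framework of [Foster et al., 2021] to set-valued models. Their upper bounds involve a covering number, but their lower bound does not. Our upper bound adapts their betting method to changing tasks. The main new point in Theorem 1 is that the covering number cannot be avoided, class by class.

The third feature obstructs the usual entropy lower bounds of statistics, such as [Yang and Barron, 1999]. An adversary that plays its worst move may reveal its set quickly. One that hides its set may give the learner more than the minimax value. We use convexity to find moves that reveal little and also give little away.

## 3 Algorithm and main result

Let $H(\varepsilon)$ be the logarithm of the largest number of sets in $\mathcal C$ whose pairwise Hausdorff distances exceed $\varepsilon$. It is finite and nonincreasing. Define
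$$\varepsilon_m=\inf\{\varepsilon>0:\ 1+H(\varepsilon)\le m\varepsilon^2\},\qquad\text{so that}\qquad m^{-1/2}\le\varepsilon_m\le\sqrt2 .$$

Put $\varepsilon=2\varepsilon_m$. Take a maximal $\varepsilon$-separated family in $\mathcal C$, and replace each member by its closed $\varepsilon$-neighborhood in $\mathcal P$. A *hypothesis* $\theta\in\Theta$ assigns one of these sets, $U_\theta(s,a)$, to each pair. Then
$$\log(2|\Theta|)\le SA(1+H(\varepsilon))\le4SA\,m\varepsilon_m^2. \tag{1}$$
For some $\theta^*\in\Theta$, each $U_{\theta^*}(s,a)$ contains $U(s,a)$ and lies within $2\varepsilon$ of it.

In every episode the algorithm proposes an ordinary MDP and a policy. Each hypothesis bets that this MDP is wrong wherever it leaves the hypothesized sets. One more bettor, indexed by $0$, bets that the MDP overstates the return. The proposal is chosen so that the bettors cannot gain in total, as in defensive forecasting [Vovk et al., 2005].

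### 3.1 The bets

A *plan* $(q,\pi)$ consists of transitions $q_t(s,a)\in\mathcal P$ and a randomized Markov policy $\pi_t(a|s)$. For the current task, let $\bar V_t$ be the value of $\pi$ in the MDP $q$. Let $d_t(s,a)$ be the probability that $\pi$, started at $s_0$ in that MDP, visits $(s,a)$ at stage $t$.

For $\theta\in\Theta$, let $x^\theta_t(s,a)$ be the vector from $q_t(s,a)$ to its projection on $U_\theta(s,a)$. Define $W^\theta_T=0$ and
$$W^\theta_t(s)=\frac{T}{T+1}\sum_a\pi_t(a|s)\Big(|x_t^\theta(s,a)|^2+q_t(s,a)\cdot W^\theta_{t+1}\Big). \tag{2}$$
With $\lambda=1/(36T^3)$ and $\eta=1/(2T^2\sqrt m)$, the bets are the vectors
$$h^\theta_t(s,a)=\lambda\big(2x^\theta_t(s,a)-W^\theta_{t+1}\big),\qquad h^0_t(s,a)=-\eta\bar V_{t+1}.$$

### 3.2 Choosing a plan

Let $\beta=T^2\sqrt{\log(2|\Theta|)/(Am)}$. Let $Q^+$ be the optimal action-value function of the MDP $q$ with rewards $r_t(s,a)+\beta/(d_t(s,a)+1/m)$. Given weights $w_k$ for $k\in\Theta\cup\{0\}$, call a plan *balanced* if, for all $t,s,a$:

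- **(B1)** $\pi_t(\cdot|s)$ is supported on the maximizers of $Q^+_t(s,\cdot)$;
- **(B2)** $q_t(s,a)$ is supported on the largest coordinates of $\sum_k w_kh^k_t(s,a)$.

A balanced plan exists. Plans form a product of simplices, and the vectors in (B1) and (B2) depend continuously on the plan. Add these vectors to the corresponding components of the plan and project back onto the simplices. This map has a fixed point by Brouwer's theorem, and every fixed point is balanced.

> 1. Set $w_0=1/2$ and $w_\theta=1/(2|\Theta|)$ for $\theta\in\Theta$.
> 2. In each episode, receive the task, find a balanced plan $(q,\pi)$ and execute $\pi$.
> 3. After the episode, multiply each $w_k$ by $1+\sum_t h^k_t(s_t,a_t)\cdot\big(e_{s_{t+1}}-q_t(s_t,a_t)\big)$.

**Figure 1:** The betting algorithm. It is not computationally efficient.

### 3.3 Main result

Let $\nu$ be the infimum of $p(s)$ over all $p\in U\in\mathcal C$ and all states $s$ that have positive probability under at least one such $p$.

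**Theorem 1.** *For every class $\mathcal C$, the betting algorithm has expected regret at most $110\,S^{3/2}AT^3\,m\varepsilon_m$. If $\nu>0$, then for a universal constant $c>0$,*
$$\frac{c\sqrt{\nu/T}}{S\log(2mST/\nu)}\;m\varepsilon_m-\sqrt m\ \le\ R(m)\ \le\ 110\,S^{3/2}AT^3\;m\varepsilon_m .$$

The lower bound uses one pair with an unknown set, i.i.d. tasks, and an adversary whose move at each pair depends only on the current task.

**Corollary 1.**

1. *If $\mathcal C$ is nested, then $R(m)=\tilde O(S^2AT^3\sqrt m)$. If $\mathcal C$ consists of polytopes with at most $B$ vertices, then $R(m)=\tilde O(S^2AT^3\sqrt{Bm})$.*
2. *If $\mathcal C$ contains all nonempty compact convex subsets of $\mathcal P$, and $S\ge3$, $A$, $T$ are fixed, then $R(m)$ is $O(m^{S/(S+2)})$ and $\Omega(m^{S/(S+2)}/\log m)$.*
3. *Let a class be given for each $S$, with no condition on $\nu$. Then $R(m)\le\mathrm{poly}(S,A,T)\,m^{1-\alpha}$ for some constant $\alpha>0$ if and only if $H(\varepsilon)\le\mathrm{poly}(S,1/\varepsilon)$.*

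## 4 Analysis

### 4.1 Upper bound

We drop the superscript $\theta^*$ from $x$ and $W$. The proofs below show that every factor in step 3 of Figure 1 lies in $[1/2,3/2]$. By (B2), the total weight never increases. Hence each weight stays in $(0,1]$. We use the inequality $\log(1+z)\ge z-z^2$ for $z\ge-1/2$.

The first lemma says that the proposed MDP is close to the true sets wherever the policy expects to go.

**Lemma 1.** *Let $X=\sum_{t,s,a}d_t(s,a)|x_t(s,a)|^2$. The sum of $\mathbb EX$ over all episodes is at most $200T^3\log(2|\Theta|)$.*

*Proof.* Condition on the start of an episode. Write $x_t$ and $q_t$ for the values at the pair actually visited at stage $t$. The weight of $\theta^*$ is multiplied by $1+\lambda Y$, where
$$Y=\sum_t\Big[2x_t\cdot(e_{s_{t+1}}-q_t)+q_t\cdot W_{t+1}-W_{t+1}(s_{t+1})\Big].$$
Put $I_1=\mathbb E\sum_t|x_t|^2$ and $I_2=\mathbb E\sum_tW_t(s_t)$.

The adversary's move $p$ lies in $U_{\theta^*}(s_t,a_t)$, so the projection inequality gives $x_t\cdot(p-q_t)\ge|x_t|^2$. By (2), $\mathbb E\sum_tq_t\cdot W_{t+1}=(1+1/T)I_2-I_1$. Also $\mathbb E\sum_tW_{t+1}(s_{t+1})=I_2-W_0(s_0)$. Therefore
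$$\mathbb EY\ge I_1+I_2/T+W_0(s_0).$$

The simplex has diameter $\sqrt2$, so $0\le W_t\le2T$ and $|Y|\le4T^2$. The Cauchy–Schwarz inequality, applied to the $3T$ terms of $Y$, gives
$$\mathbb EY^2\le3T(8I_1+6TI_2)\le18T^3\,\mathbb EY.$$
Thus $\mathbb E\log(1+\lambda Y)\ge\lambda\,\mathbb EY/2\ge\lambda W_0(s_0)/2$.

These logarithms sum to at most $\log(2|\Theta|)$ over the episodes. Finally $X\le eW_0(s_0)$, because $(T/(T+1))^T\ge1/e$, and $72e<200$. $\square$

The second lemma says that the learner collects what the proposed MDP promises.

**Lemma 2.** *The sum of $\mathbb E[\bar V_0(s_0)-\sum_tr_t(s_t,a_t)]$ over all episodes is at most $2T^2\sqrt m$.*

*Proof.* The weight $w_0$ is multiplied by $1+\eta Y$, where $Y=\sum_t[q_t\cdot\bar V_{t+1}-\bar V_{t+1}(s_{t+1})]$ and $|Y|\le T^2$. The Bellman equation for $\bar V$ shows that $\mathbb EY$ is the quantity in the statement. Since $w_0\le1$, the sum of $Y$ over the episodes is at most $(\log2)/\eta+\eta mT^4\le2T^2\sqrt m$. $\square$

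*Proof of the upper bound in Theorem 1.* Fix an episode. Let $J^*$ and $d^*$ be the return and the visit probabilities of the minimax policy when it is run in the MDP $q$. Sums below range over $(t,s,a)$.

Each $q_t(s,a)$ is within $|x_t(s,a)|+2\varepsilon$ of $U(s,a)$, and $|V^*_{t+1}|\le T\sqrt S$. Telescoping the equation for $V^*$ gives
$$V^*_0(s_0)-J^*\le T\sqrt S\sum d^*\,(|x|+2\varepsilon).$$
By (B1), $\pi$ is optimal in $q$ for the augmented rewards, so
$$J^*+\beta\sum\frac{d^*}{d+1/m}\le\bar V_0(s_0)+\beta SAT.$$
We also have
$$T\sqrt S\,|x|\le\frac{\beta}{d+1/m}+\frac{T^2S}{4\beta}(d+1/m)|x|^2 .$$
Combining these with $d^*\le1$, $\sum d^*=T$ and $|x|^2\le2$ yields
$$V_0^*(s_0)-\bar V_0(s_0)\le\beta SAT+\frac{T^2S}{4\beta}\Big(X+\frac{2T}m\Big)+2T^2\sqrt S\,\varepsilon .$$
Summing over episodes and applying Lemmas 1 and 2, we obtain
$$\mathbb E\Delta(m)\le52\,ST^3\sqrt{Am\log(2|\Theta|)}+4T^2\sqrt S\,m\varepsilon_m+2T^2\sqrt m .$$
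The claim follows from (1) and $\sqrt m\le m\varepsilon_m$. $\square$

### 4.2 Lower bound

In this subsection $\varepsilon\in(0,1]$ is arbitrary, $\gamma=\varepsilon/8$ and $L=3S\log(24/\varepsilon)$. Fix a $\gamma$-net of $\mathcal P$ and a $\gamma$-net of the unit sphere, each with at most $(3/\gamma)^S$ points. A *test* is a pair $(q,v)$ with one point from each net. The number $N$ of tests satisfies $3N\le e^L$. A test gives a set $U$

- label $0$ if $\operatorname{dist}(q,U)\le\gamma$;
- label $1$ if $\operatorname{dist}(q,U)\le2\varepsilon$ and $v\cdot(p-q)\ge\varepsilon/2$ for all $p\in U$.

The labels exclude each other, and a set may have neither. Under either label the set has a point near $q$, so the two cases are hard to tell apart. The next lemma finds such a test even for two sets that are far apart in Hausdorff distance.

**Lemma 3.** *Suppose $U,U'\in\mathcal C$ have Hausdorff distance more than $\varepsilon$, and both come within $\gamma$ of a common point. Then some test gives them opposite labels.*

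*Proof.* By symmetry, assume that some point of $U$ is farther than $\varepsilon$ from $U'$. Another point of $U$ is within $2\gamma$ of $U'$. The segment between them contains a point $z\in U$ at distance exactly $\varepsilon$ from $U'$.

Let $u$ be the unit vector from $z$ towards its projection on $U'$. Then $u\cdot(p-z)\ge\varepsilon$ for all $p\in U'$. Choose a test with $|q-z|\le\gamma$ and $|v-u|\le\gamma$. It gives $U$ label $0$. It gives $U'$ label $1$, since $\operatorname{dist}(q,U')\le\varepsilon+\gamma$ and $v\cdot(p-q)\ge\varepsilon-(\sqrt2+1)\gamma\ge\varepsilon/2$ on $U'$. $\square$

A family of sets *shatters* a collection of tests if every binary labeling of the collection is realized by a member of the family. The counting argument below follows [Alon et al., 1997].

**Lemma 4.** *If $H(\varepsilon)\ge4L$, then $\mathcal C$ shatters $D\ge H(\varepsilon)/(3L^2)$ tests.*

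*Proof.* Take $e^{H(\varepsilon)}$ sets with pairwise distances above $\varepsilon$. At least $e^{H(\varepsilon)-L}$ of them come within $\gamma$ of the same net point. Keep only these. By Lemma 3, any two of them get opposite labels from some test.

We claim that any $n\ge(3N)^k$ of these sets shatter at least $2^k$ collections of tests. For $k=0$, take the empty collection. For $k\ge1$, form $\lfloor n/2\rfloor\ge n/3$ disjoint pairs. Some test separates at least $n/(3N)$ of the pairs. So the subfamilies with label $0$ and label $1$ on this test each have at least $(3N)^{k-1}$ members, and each shatters at least $2^{k-1}$ collections.

None of those collections contains this test. A collection shattered by either subfamily is shattered by the whole family. If it is shattered by both, it remains shattered when the test is added. The two counts therefore add, which proves the claim.

Apply the claim with $k=\lfloor H(\varepsilon)/L\rfloor-1\ge H(\varepsilon)/(2L)$. If $D$ is the largest size of a shattered collection, then $2^k\le(N+1)^D\le e^{LD}$. $\square$

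We now turn the shattered tests into tasks. Label $1$ is given small prior probability, which limits the reward that the adversary gives away while hiding its set.

**Lemma 5.** *Let $\iota=\min\{\log S,\ 9\varepsilon^2/\nu\}$, with $\iota=\log S$ if $\nu=0$. If $H(\varepsilon)\ge\max\{4L,\ 6\cdot10^4L^2mT\iota\}$, then $R(m)\ge m\varepsilon/240$.*

*Proof.* Lemma 4 gives tests $(q_j,v_j)$ for $j\le D$, with $D\ge2\cdot10^4mT\iota$. It also gives a set $U_\omega\in\mathcal C$ for each labeling $\omega\in\{0,1\}^D$. Draw the bits $\omega_j$ independently with mean $1/15$. Assign $U_\omega$ to one pair $(s_0,a_1)$, and a fixed $U^\circ\in\mathcal C$ to all other pairs. Call $a_1$ *risky* and the other actions *safe*.

In each episode, draw $j$ uniformly and announce it. Put
$$g_j=(\mathbf 1+v_j)/2,\qquad \varphi_j=\min_{p\in U^\circ}p\cdot g_j,\qquad c_j=q_j\cdot g_j+\varepsilon/8 .$$
The task starts at $s_0$. At stage $0$, the risky action pays $\varphi_j$ and the safe actions pay $c_j$. At stage $1$, every action in state $s$ pays $g_j(s)$. Later rewards are zero. We have $c_j\le1$ because some set has label $1$ on test $j$.

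Throughout the episode, the adversary plays at $(s_0,a_1)$ the projection $p_{\omega,j}$ of $q_j$ on $U_\omega$. At other pairs it plays a fixed minimizer of $p\cdot g_j$ over $U^\circ$. A safe action then has both minimax value and expected return $c_j+\varphi_j$.

If $\omega_j=0$, then $p_{\omega,j}\cdot g_j\le c_j-\varepsilon/16$. If $\omega_j=1$, then $\min_{p\in U_\omega}p\cdot g_j\ge c_j+\varepsilon/8$ and $p_{\omega,j}\cdot g_j\le c_j+7\varepsilon/8$. In units of $\varepsilon/16$, the expected regret is therefore at least:

| | safe | risky |
|---|---|---|
| $\omega_j=0$ | $0$ | $1$ |
| $\omega_j=1$ | $2$ | $-12$ |

Let $\mathcal F$ consist of the earlier episodes and the learner's random seed, and put $\zeta_j=\Pr(\omega_j=1\mid\mathcal F)$. Given $\mathcal F$ and $j$, the expected regret is at least
$$\frac\varepsilon{16}\min\{2\zeta_j,\ 1-13\zeta_j\}\ge\frac{\varepsilon}{16}\Big(\frac2{15}-13\Big|\zeta_j-\frac1{15}\Big|\Big). \tag{3}$$

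It remains to bound the information in $\mathcal F$. Each $p_{\omega,j}$ has KL divergence at most $\log S$ from $\bar p$. It is also within $3\varepsilon$ of $p_{\mathbf 0,j}$, so its KL divergence from $p_{\mathbf 0,j}$ is at most $9\varepsilon^2/\nu$, by the $\chi^2$ bound. Neither reference distribution depends on $\omega$. By independence of the bits and the chain rule for mutual information,
$$\sum_jI(\omega_j;\mathcal F)\le I(\omega;\mathcal F)\le mT\iota .$$
Pinsker's and Jensen's inequalities now give
$$\frac1D\sum_j\mathbb E\Big|\zeta_j-\frac1{15}\Big|\le\sqrt{\frac{mT\iota}{2D}}\le\frac1{195}.$$
By (3), each episode has expected regret at least $\varepsilon/240$. Some fixed $\omega$ attains the average total regret. $\square$

*Proof of the lower bound in Theorem 1.* Let $\ell=S\log(2mST/\nu)$ and $\varepsilon=c_0\varepsilon_m\sqrt{\nu/T}/\ell$, where $c_0\le1/2$ is a small constant. Since $\varepsilon_m\ge m^{-1/2}$, we have $L\le K\ell$ with $K=O(\log(1/c_0))$. Since $\varepsilon<\varepsilon_m$ and $H$ is nonincreasing, $H(\varepsilon)\ge m\varepsilon_m^2-1$. For small enough $c_0$,
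$$6\cdot10^4L^2mT\iota\le6\cdot10^5K^2c_0^2\,m\varepsilon_m^2\le m\varepsilon_m^2/2 .$$
If $m\varepsilon_m^2\ge8K\ell$, then Lemma 5 applies and gives the claim. Otherwise $m\varepsilon_m\le\sqrt{8K\ell m}$, and the claimed bound is nonpositive for small $c$. It then holds because zero rewards show that $R(m)\ge0$. $\square$

*Proof of Corollary 1.* (1) In an $\varepsilon$-separated chain, pick any point of the first set, and a point of each later set farther than $\varepsilon$ from its predecessor. These points are $\varepsilon$-separated, so $H(\varepsilon)\le S\log(1+2/\varepsilon)$. For polytopes, rounding the vertices to an $\varepsilon/2$-net gives $H(\varepsilon)\le BS\log(1+4/\varepsilon)$.

(2) For fixed $n\ge2$, the convex subsets of a ball in $\mathbb R^n$ have Hausdorff entropy $\Theta(\varepsilon^{-(n-1)/2})$ as $\varepsilon\to0$ [Bronshtein, 1976]. With $n=S-1$, this gives $\varepsilon_m=\Theta(m^{-2/(S+2)})$. For the lower bound, use the subclass of sets within distance $1/(2S)$ of $\bar p$. It has entropy of the same order, and $\nu\ge1/(2S)$.

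(3) If $H(\varepsilon)\le(2S/\varepsilon)^k$, then $\varepsilon_m\le\mathrm{poly}(S)\,m^{-1/(k+2)}$. Conversely, take $A=T=2$ and $m=\mathrm{poly}(S,1/\varepsilon)$ large enough that $R(m)<m\varepsilon/240$. The hypothesis of Lemma 5 must fail. Since $\iota\le\log S$, this bounds $H(\varepsilon)$ by a polynomial. $\square$

## 5 Learning in polynomial time

### 5.1 Exact protection is hard

A polytope with $B$ vertices describes an opponent with $B$ hidden actions. Corollary 1 shows that such an opponent can be learned at the square-root rate. The next theorem gives a computational barrier to doing so.

**Theorem 2.** *Let $A=T=2$, and let $\mathcal C$ consist of the polytopes with at most $B$ vertices. Suppose an algorithm runs in time $\mathrm{poly}(S,B,m)$ and has expected regret at most $\mathrm{poly}(S,B)\,m^{1-\alpha}$ for a constant $\alpha>0$. Then unions of polynomially many halfspaces on $\{0,1\}^n$ with polynomially bounded integer weights are PAC learnable in polynomial time. In particular, so are DNF formulas of polynomial size.*

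No such learner for DNF exists if there are local pseudorandom generators with arbitrary polynomial stretch [Daniely and Vardi, 2021]. See [Klivans and Sherstov, 2009] for lattice-based hardness of learning intersections of halfspaces. The shifted Hamming distance used below also appears in work on nonnegative rank [Hrubeš, 2012].

*Proof.* Let $f_1,\dots,f_J$ be affine functions on $\{0,1\}^n$ with integer coefficients of absolute value at most $W$. Call $x$ *positive* if some $f_j(x)<0$, and *negative* otherwise. Identify an affine function with its coefficient vector in $\mathbb R^{n+1}$, constant term first.

Put $E=1+2nW$. Let $\mathcal K$ be the convex hull of $0$ and the functions $Ef_j(z)$, $Ez_i$ and $E(1-z_i)$. If $x$ is negative, then $\min_{f\in\mathcal K}f(x)=0$.

If $x$ is positive, we claim that $\mathcal K$ contains
$$\phi_x(z)=W\sum_i|z_i-x_i|-1 .$$
Indeed, suppose $f_j(x)=-b\le-1$. The affine function $\phi_x-f_j/b$ vanishes at $x$, so it equals $\sum_i\mu_i|z_i-x_i|$, and each $\mu_i$ lies in $[0,2W]$. Each $|z_i-x_i|$ is $z_i$ or $1-z_i$, and $1/b+\sum_i\mu_i\le E$. This proves the claim. Note that $\phi_x$ can be computed without knowing the $f_j$.

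Take $S=2(n+1)$ and $\sigma=1/(2SEW)$. Map $f\in\mathcal K$ to $p(f)=\bar p+\sigma(f,-f)\in\mathcal P$. The risky action at the start state has the set $p(\mathcal K)$, which has at most $J+2n+1$ vertices. All other pairs have the set $\{\bar p\}$.

An example $x$ defines a task. At stage $0$, the risky action pays $1/2$ and the safe action pays $(1-\sigma)/2$. The stage-$1$ reward is $g_x=(1,x,0,\dots,0)$, so $p(f)\cdot g_x=\bar p\cdot g_x+\sigma f(x)$. The adversary answers the risky action at stage $0$ with $p(\phi_x)$ if $x$ is positive. In all other cases it plays $\bar p$.

This process can be simulated from labeled examples alone. Read the safe action as the prediction "positive". Since $\phi_x(x)=-1$, the expected regret is $\sigma/2$ for a wrong prediction and $0$ for a correct one.

Run the algorithm on i.i.d. examples and freeze it before a uniformly random episode. The resulting predictor has expected error $2\,\mathbb E\Delta(m)/(\sigma m)\le\mathrm{poly}(n,J,W)\,m^{-\alpha}$. Repetition and validation turn this into a polynomial-time PAC learner. $\square$

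### 5.2 Protection with a margin

We now allow arbitrary sets and weaken the benchmark. Let $\operatorname{wid}_U(v)=\max_{p,p'\in U}(p-p')\cdot v$ be the width of $U$ in direction $v$. For $\kappa\ge0$, put $U^\kappa=U+\kappa(U-U)$, so that
$$\min_{p\in U^\kappa}p\cdot v=\min_{p\in U}p\cdot v-\kappa\operatorname{wid}_U(v).$$
The margin is zero for stochastic pairs, and in every direction that the adversary cannot influence. Define $V_T^\kappa=0$ and
$$V^\kappa_t(s)=\max\Big\{0,\ \max_a\Big[r_t(s,a)+\min_{p\in U^\kappa(s,a)}p\cdot V^\kappa_{t+1}\Big]\Big\}.$$
Let $\Delta^\kappa(m)$ be the regret against $V_0^\kappa$. We do not intersect $U^\kappa$ with $\mathcal P$. When all the widened sets lie in $\mathcal P$, $V^\kappa$ is exactly their minimax value.

**Theorem 3.**

1. *For $\kappa=8\sqrt S$, an algorithm that knows nothing about the sets achieves $\mathbb E\Delta^\kappa(m)=\tilde O(S^{9/2}AT^2\sqrt m)$. It uses $\mathrm{poly}(S,A,T,m)$ matrix operations and second-order cone programs of polynomial size.*
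2. *Let $A=T=2$, $\kappa\ge0$ and $m\le\exp\big((S-1)/(256(1+\kappa)^2)\big)$. For every algorithm there is an instance, with all widened sets in $\mathcal P$, on which $\mathbb E\Delta^\kappa(m)\ge m/(16S(1+2\kappa))$.*

By part 2, no bound of the form $\mathrm{poly}(S)\,m^{1-\alpha}$ is possible when $\kappa=o(\sqrt{S/\log S})$. A similar threshold governs the approximation of symmetric convex bodies by polytopes [Barvinok, 2014].

The algorithm for part 1 treats each pair as stochastic until a check fails, as in [Lim et al., 2013]. After a failure it enlarges an ellipsoid, using a determinant-increasing step in the style of [Khachiyan, 1996]. It keeps one ellipsoid per sample size, so that noise in an early estimate does not harm later forecasts.

Fix $\kappa=8\sqrt S$ and
$$G=\lceil\log_2(4Sm)\rceil,\quad \xi=\log\big(4S^3ATm^3(G+1)^G\big),\quad \Lambda=3S^{3/2}G\sqrt\xi,\quad \Gamma=24GS\Lambda .$$
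For each *scale* $l=0,\dots,\lfloor\log_2m\rfloor$, let $\sigma_l=\Lambda2^{-l/2}$.

Each triple $(t,s,a)$ has its own *monitor*, which divides the visits to that triple into epochs. During an epoch, $N$ is the number of visits before the epoch and $c$ is their empirical next-state distribution. In the first epoch, $N=1$ and $c=\bar p$. The monitor stores matrices $M_l$, initially $\sigma_l^2I$. Write $\|v\|_l=\sqrt{v^\top M_lv}$. For $v\in[0,1]^S$, the monitor's width estimate and forecast are
$$\hat w(v)=\max_l\big(\|v\|_l-\sigma_l\sqrt S\big)_+,\qquad F(v)=c\cdot v+\Lambda\sqrt{S/N}-\kappa\hat w(v).$$
The function $F$ is concave.

> **Planning.** Set $\hat V_T=0$. For $t=T-1,\dots,0$ and each $(s,a)$, choose $v$ to maximize the forecast $F$ of $(t,s,a)$ over $0\le v\le\hat V_{t+1}/T$. Set $\hat Q_t(s,a)=r_t(s,a)+TF(v)$ and $\hat V_t(s)=\min\{T-t,\max_a\hat Q_t(s,a)\}$. Act greedily.
>
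> **Check.** At its $j$th visit, a monitor records the chosen vector $v_j$, the outcome $y_j=e_{s_{t+1}}$ and the *deficit* $(c-y_j)\cdot v_j-\kappa\hat w(v_j)$. The check fails when the deficits in the epoch sum to at least $\Gamma\sqrt m$. An epoch ends after $N$ visits or a failed check.
>
> **Update after a failed check.** Let $J$ be the set of visits in the epoch.
> 1. Put $l=\lfloor\log_2|J|\rfloor$. Group the visits in $J$ by the index $k=\lfloor\log_2(1+\|v_j\|_l/\sigma_l)\rfloor$. Let $J'$ be the group with the largest total deficit.
> 2. If $|J'|\le|J|/G^2$, replace $J$ by $J'$ and return to step 1.
> 3. Put $h=2^k\sigma_l$, where $k$ is the index of $J'$. With averages taken over $j\in J'$, define
> $$u_j=\frac{M_l^{1/2}v_j}{2h},\qquad\Sigma=\frac IS+\operatorname{avg}u_ju_j^\top,\qquad Z=\operatorname{avg}\,(c-y_j)u_j^\top\Sigma^{-1/2}.$$
> 4. Replace $M_l$ by $(1-1/S)M_l+ZZ^\top/S$.

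**Figure 2:** The margin algorithm.

**Lemma 6.** *With probability at least $1-1/m$, the following hold for every monitor, where $U$ is its uncertainty set.*

1. *At all times, $\operatorname{dist}(c,U)\le\Lambda/(2\sqrt N)$, and $\|v\|_l\le\operatorname{wid}_U(v)+\sigma_l|v|$ for all $l$ and all $v\in\mathbb R^S$.*
2. *At most $2SG^2$ checks fail.*

*Proof.* **Concentration.** Let $p_j\in U$ be the adversary's move at visit $j$. A *pattern* specifies an index in $\{0,\dots,G-1\}$ for some of the scales. It selects the visits of an epoch that have these indices, and its smallest specified scale defines $u_j$ as in step 3. There are at most $(G+1)^G$ patterns.

For a fixed epoch and pattern, both the selection of visit $j$ and the vector $u_j$ are determined before $y_j$ is drawn, and $|u_j|\le1$. Apply the Azuma–Hoeffding inequality to each matrix entry, with a union bound over monitors, epochs, patterns and $n\le m$. The first $n$ selected visits then satisfy
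$$\big\|\operatorname{avg}(p_j-y_j)u_j^\top\big\|_F\le S\sqrt{2\xi/n}. \tag{4}$$
In the same way, $|c-\bar c|\le\Lambda/(2\sqrt N)$, where $\bar c\in U$ is the average of the first $N$ moves. In the first epoch this holds for any $\bar c\in U$. The choice of $\xi$ makes the total failure probability at most $1/m$.

On this event we prove the norm bound in part 1 by induction over updates. It holds initially.

**The selected group.** By the inductive hypothesis, $1+\|v_j\|_l/\sigma_l\le1+\sqrt m+\sqrt S<2^G$. So step 1 forms at most $G$ groups. At the start, $J$ has total deficit at least $\Gamma\sqrt{|J|}$. Then $J'$ has total deficit at least $\Gamma\sqrt{|J|}/G$, so step 2 preserves this property of $J$. The scale strictly decreases at each repetition, so the final $J'$ is selected by a pattern.

For $j\in J'$ we have $h\le\|v_j\|_l+\sigma_l<2h$, and hence $\hat w(v_j)\ge h-2\sigma_l\sqrt S$. Since $\sigma_l\le\Lambda\sqrt{2/|J|}$, the average deficit on $J'$ is at least $\Gamma/(G\sqrt{|J|})\ge2\kappa\sigma_l\sqrt S$. It follows that
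$$\operatorname{avg}\,(c-y_j)\cdot v_j\ge\kappa h. \tag{5}$$

**The update preserves the norm bound.** For every unit vector $g$, the definition of $\Sigma$ gives $\operatorname{avg}|g\cdot\Sigma^{-1/2}u_j|\le1$. Also, $\Sigma^{-1/2}$ has operator norm at most $\sqrt S$. Split $c-y_j=(\bar c-p_j)+(c-\bar c)+(p_j-y_j)$ and use (4). This gives
$$|Z^\top v|\le\operatorname{wid}_U(v)+\frac{\Lambda}{2\sqrt N}|v|+S^{3/2}\sqrt{\frac{2\xi}{|J'|}}\,|v|\le\operatorname{wid}_U(v)+\sigma_l|v| .$$
The last step uses $N\ge|J|$, $|J'|>|J|/G^2$ and $\sigma_l\ge\Lambda/\sqrt{|J|}$. The new $\|v\|_l^2$ is a convex combination of the old one and $|Z^\top v|^2$. This proves part 1.

**The update makes progress.** By (5), $\operatorname{tr}(M_l^{-1/2}Z\Sigma^{1/2})\ge\kappa/2$. Since $\operatorname{tr}\Sigma\le2$, the Cauchy–Schwarz inequality gives $\|M_l^{-1/2}Z\|_F^2\ge\kappa^2/8=8S$. Step 4 therefore multiplies $\det M_l$ by at least
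$$(1-1/S)^S\big(1+\|M_l^{-1/2}Z\|_F^2/S\big)\ge9/4 .$$
The determinant starts at $\sigma_l^{2S}$, and by part 1 it never exceeds $(\sqrt2+\sigma_l)^{2S}$. So each of the at most $G$ scales is updated at most $2SG$ times. $\square$

*Proof of Theorem 3, part 1.* Work on the event of Lemma 6. Its complement adds at most $T$ to the expected regret.

We have $\hat w(v)\le\operatorname{wid}_U(v)$ on $[0,1]^S$, and so
$$F(v)\ge\min_{p\in U^\kappa}p\cdot v+\tfrac12\Lambda\sqrt{S/N}.$$
If $\hat V_{t+1}\ge V^\kappa_{t+1}$, then both $0$ and $V^\kappa_{t+1}/T$ are feasible in the planning step. Since $V^\kappa_t\le T-t$, backward induction gives $\hat V_t\ge V_t^\kappa$. The spare term in the display shows that it suffices to solve each concave maximization to accuracy $m^{-1/2}$.

At a visit with chosen vector $v_j$, the constraint $v_j\le\hat V_{t+1}/T$ gives
$$\hat V_t(s_t)-r_t(s_t,a_t)-\hat V_{t+1}(s_{t+1})\le T\big(F(v_j)-v_j\cdot y_j\big).$$
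The left side telescopes to an upper bound on the regret of the episode. The expression in parentheses is the deficit plus $\Lambda\sqrt{S/N}$.

By Lemma 6 and the doubling rule, a monitor has at most $3SG^2$ epochs. Each has total deficit at most $\Gamma\sqrt m+1$. Since $N\ge j/2$ at visit $j$, the terms $\Lambda\sqrt{S/N}$ sum to at most $3\Lambda\sqrt{Sm}$. Each monitor thus contributes $T\cdot\tilde O(S^{7/2}\sqrt m)$, and there are $SAT$ monitors. $\square$

*Proof of Theorem 3, part 2.* Let $\delta=1/(8(1+\kappa))$. Two independent uniform unit vectors in the sum-zero subspace have inner product above $\delta$ in absolute value with probability at most $2e^{-(S-1)\delta^2/2}$. By a union bound, that subspace contains unit vectors $z_1,\dots,z_m$ with $|z_i\cdot z_j|\le\delta$ for $i\ne j$.

Put $\sigma=1/(S(1+2\kappa))$ and draw fair bits $\omega_1,\dots,\omega_m$. The risky action at the start state has the set
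$$U=\operatorname{conv}\big(\{\bar p\}\cup\{\bar p-\sigma z_j:\omega_j=0\}\big),$$
and all other pairs have $\{\bar p\}$. The set $U^\kappa$ lies within $1/S$ of $\bar p$, and hence in $\mathcal P$.

In episode $j$, the risky action pays $1/2$, the safe action pays $1/2-\sigma/4$, and the stage-$1$ reward is $(\mathbf 1+z_j)/2$. If $\omega_j=0$, the adversary answers the risky action at stage $0$ with $\bar p-\sigma z_j$. In all other cases it plays $\bar p$. Thus $\omega_j$ is independent of the learner's first action in episode $j$.

The safe action has expected return $1-\sigma/4$. If $\omega_j=0$, the risky action has expected return $1-\sigma/2$. If $\omega_j=1$, it has expected return $1$, and
$$V_0^\kappa(s_0)\ge1-(1+2\kappa)\delta\sigma/2\ge1-\sigma/8 .$$
Averaging over $\omega_j$, either action has expected regret at least $\sigma/16$. Sum over the episodes and fix a worst-case $\omega$. $\square$

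## 6 Conclusion

When rewards change between episodes, the cost of learning uncertainty sets is governed by their Hausdorff entropy. Nested classes are easy because their entropy is logarithmic, while arbitrary sets lose the square-root rate as soon as there are three states. Small entropy does not ensure efficient learning, unless DNF formulas are efficiently learnable. A margin of about $\sqrt S$ times the adversary's true range is sufficient for efficient learning of arbitrary sets, and is necessary up to a logarithmic factor.

Three questions remain open: the exact dependence of Theorem 1 on $S$, $A$ and $T$; the exact rate for classes with $\nu=0$; and the analogous theory for the average-reward criterion.
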